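# Tight Bounds on Communication Rounds for Federated Support Vector Machines and Other Non-Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMLS solves non-smooth convex federated problems in $\mathcal O(1/\epsilon)$ communication rounds, and its benchmark is the support vector machine. We determine how far this rate can be improved on that problem. With bounded features and arbitrarily heterogeneous clients, the answer is $\Theta(\epsilon^{-2/3})$ rounds, without dimension or logarithmic factors. Our algorithm aggregates one vector and one scalar per round. Our lower bound covers all randomized protocols that access the data through inner products, with any number of local steps. Both bounds extend to general Lipschitz convex losses, where the spectrum of one matrix determines the complexity up to logarithms.

## 1 Introduction

In federated learning (FL), clients minimize the average of their losses while keeping their data. Synchronization is expensive, so algorithms are compared by their number of communication rounds. The usual way to save rounds is to take multiple local steps between them.

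Palenzuela et al. (2025) justified this strategy for non-smooth convex losses. Their algorithm, FedMLS, reaches accuracy $\epsilon$ in $\mathcal O(\epsilon^{-1})$ rounds, and they test it on a Support Vector Machine (SVM). The rate matches a lower bound of Arjevani & Shamir (2015) for Lipschitz losses. That bound does not apply to SVMs, however. The second-moment matrix of bounded features has bounded trace, so an SVM loss can be steep in only a few directions. This leaves a question open:

> *How many communication rounds does a federated SVM need when local computation is free?*

We show that the answer is $\Theta((GR/\epsilon)^{2/3})$, where $G$ bounds the features and $R$ bounds the norm of a solution. The upper bound is attained by a new algorithm, FedCut, whose server sees only averaged values and gradients. The lower bound holds for inner-product protocols, a class that contains FedMLS and FedCut.

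More generally, let the losses be $f_i(x)=h_i(A_ix)$ with $h_i$ convex and 1-Lipschitz. Suppose that the $j$th largest eigenvalue of $\frac1n\sum_iA_i^\top A_i$ is at most $s_j$, where $s_1\ge s_2\ge\cdots$. Then the number of rounds is, up to logarithms,

$$k(\epsilon):=\min\{k\ge1:\ R\sqrt{s_k}\le k\epsilon\}.\tag{1}$$

The rate of FedMLS is the case of a flat spectrum, $s_j=G^2$.

Section 2 reviews earlier work. Section 3 develops FedCut and its guarantees, and Section 4 proves the lower bounds. Section 5 discusses limitations.

## 2 Related Works

**Non-smooth distributed optimization.** FedMLS is built on the MOPES method of Thekumparampil et al. (2020). Primal-dual methods with $\mathcal O(\epsilon^{-1})$ rounds were given by Scaman et al. (2018) and Lan et al. (2020). For the hinge loss, explicit smoothing (Nesterov, 2005) gives the same rate. The recent adaptive method of Wang et al. (2026) has an $\tilde{\mathcal O}(\epsilon^{-2})$ guarantee in the non-smooth case. The lower bound of Arjevani & Shamir (2015) uses a fixed chain function under a span restriction. A rescaled chain gives the exponent $2/3$ in their model. Our model also permits arbitrary reweighting of examples, so a fixed chain gives no bound there.

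**Methods that access the data matrix.** Karmarkar et al. (2025; 2026a) solve several bilinear games, including Frobenius-bounded Euclidean games and hard-margin classification, with $\tilde{\mathcal O}(\epsilon^{-2/3})$ matrix-vector products; see also Karmarkar et al. (2026b). Kornowski & Shamir (2025) prove lower bounds with this exponent for deterministic algorithms on simplex-based games. These are the results closest to ours, and the exponent appears there first. Those algorithms optimize over a learned model of the data matrix. In FL, the server would need one number per example in each round, as well as the functions $h_i$. FedCut needs neither. Our lower bound adapts the Wishart argument of Braverman et al. (2020), and allows randomization and free local computation.

**Methods that access only gradients.** On quadratics, conjugate gradients pays additively for outlying eigenvalues (Axelsson & Lindskog, 1986). Liu et al. (2023) exploit eigenvalue decay for quadratics and for functions with a Lipschitz Hessian. For general convex functions, one can nest an accelerated method inside a cutting-plane method (Gladin et al., 2021), but the two iteration counts then multiply. In Theorem 3.1 they add, and the steep directions need not be known. We are not aware of an earlier result of this kind.

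| Result | Losses | Server receives per round | Rounds |
|---|---|---|---|
| Center of gravity (Levin, 1965) | Lipschitz | averaged value and subgradient | $\mathcal O(d\log\epsilon^{-1})$ |
| FedMLS | Lipschitz | averaged vector | $\mathcal O(\epsilon^{-1})$ |
| Karmarkar et al. | bilinear games | a vector and one number per example | $\tilde{\mathcal O}(\epsilon^{-2/3})$ |
| FedCut (Corollary 3.3) | SVM | averaged value and gradient | $\mathcal O(\epsilon^{-2/3})$ |
| Theorem 4.2 | SVM | averaged vector and all margins | $\Omega(\epsilon^{-2/3})$ |

*Table 1: Communication rounds for fixed $G$ and $R$.*

## 3 The FedCut Algorithm

FedCut applies an accelerated cutting-plane method to a smoothed version of the joint loss. We first develop this method without reference to clients. We write $\|u\|_H^2=u^\top Hu$ and $\log_+=\max\{0,\log\}$, and $\lambda_j(H)$ is the $j$th largest eigenvalue of $H$.

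### 3.1 Accelerated Cutting Planes

Let $F:\mathbb R^d\to\mathbb R$ be convex and let $H\succeq0$. Following Devolder et al. (2014), a *$(\delta,H)$-oracle* answers a query $y$ with a pair $(\varphi,g)$ such that

$$0\le F(u)-\varphi-\langle g,u-y\rangle\le\|u-y\|_H^2+\delta\qquad\text{for all }u.\tag{2}$$

In particular, $\varphi\le F(y)\le\varphi+\delta$. The algorithm does not know $H$.

Each iteration attempts one accelerated gradient step in a metric $M$. There are three possible outcomes. The step lowers the objective, or the gradient separates the current center from the solution with a large margin, or the step reveals curvature that $M$ lacks.

The ingredients have precedents. Acceleration was interpreted as localization by Bubeck et al. (2015). The center is a Bayes point, as studied by Gilad-Bachrach et al. (2004). The update of $M$ is a space dilation along a gradient difference (Shor, 1985).

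**Algorithm 1 (one stage).**

*Input:* a point $x$, numbers $\Delta,R>0$, and an integer $N\ge1$.

*Parameters:* $L=\frac{N^2\Delta}{R^2}$, $\ \delta=\frac{\Delta}{64N}$, $\ \sigma^2=\frac{R^2}{512N}$, and the Gaussian measure $\gamma=\mathcal N(0,\sigma^2I)$.

Set $M=32L\,I$ and $P=\mathbb R^d$. Query $x$ and let $\psi$ be the returned value. Repeat the following $700N$ times, then return $x$.

1. Let $z$ be the mean of $\gamma$ conditioned on $P$, and let $y=(1-\frac1N)x+\frac1Nz$.
2. Query $y$ to get $(\varphi,g)$. Set $q=g^\top M^{-1}g$ and $y'=y-M^{-1}g$. Query $y'$ to get $(\varphi',g')$.
3. Apply the first rule whose condition holds.
   - *Descent.* If $\varphi'\le\psi-\frac{\Delta}{16N}$, set $x\leftarrow y'$ and $\psi\leftarrow\varphi'$.
   - *Cut.* If $\varphi'\le\varphi-\frac q2+3\delta$, set $P\leftarrow P\cap\{u:\langle g,u-z\rangle\le0\}$.
   - *Dilation.* Otherwise, set $M\leftarrow M+bb^\top$, where $b=(g-g')/\|g-g'\|_{M^{-1}}$.

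The analysis uses two classical facts.

- **Grünbaum's inequality** (Lovász & Vempala, 2007). Under a log-concave density, every halfspace containing the mean has probability at least $1/e$.
- **Šidák's inequality** (Šidák, 1967). If $(X_t)$ is a centered Gaussian vector, then $\Pr(|X_t|\le c_t\text{ for all }t)\ge\prod_t\Pr(|X_t|\le c_t)$.

**Theorem 3.1.** *Suppose that $F$ has a $(\delta,H)$-oracle and that*

$$\sum_j\log_+\frac{\lambda_j(H)}{L}\le N,\tag{3}$$

*with $\delta$ and $L$ as in Algorithm 1. Let $x^\star$ be any point with $\|x^\star\|\le R$. If the input satisfies $F(x)-F(x^\star)\le5\Delta/2$, then the output satisfies $F(x)-F(x^\star)\le\Delta/2$.*

*Proof.* The value $\psi$ never increases, and $F(x)\le\psi+\delta$ at all times. It therefore suffices to rule out that

$$\psi>F(x^\star)+\Delta/4\quad\text{throughout the run.}\tag{4}$$

Assume (4). We count the iterations of each type.

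**Descents.** Initially $\psi\le F(x^\star)+5\Delta/2$, and each descent lowers $\psi$ by at least $\Delta/(16N)$. So there are at most $36N$ descents.

**Dilations.** Consider a dilation. Put $v=g-g'$, $p=M^{-1}g$ and $D=\varphi'-\varphi+q+\delta$. The cut test failed, so $D>q/2+4\delta$.

At a point $y'+u$, compare the lower bound in (2) from the query $y$ with the upper bound from the query $y'$. This gives $\langle v,u\rangle\le\|u\|_H^2+D$ for all $u$. Optimizing over the scale of $u$ yields

$$vv^\top\preceq4D\,H.$$

Next, $\varphi'+\langle g',p\rangle\le F(y)\le\varphi+\delta$. Hence $\langle v,p\rangle\ge D-2\delta\ge\max\{D/2,q/2\}>0$. In particular $v\neq0$ and $q=\|p\|_M^2>0$. By Cauchy–Schwarz,

$$\|v\|_{M^{-1}}^2\ge\langle v,p\rangle^2/q\ge D/4.$$

Thus $b$ is well defined, $b^\top M^{-1}b=1$, and $bb^\top\preceq16H$.

Let $E$ be the positive part of $16(H-LI)$, and consider the potential

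$$\Lambda(M)=\log\det(M+E)-\log\det M\ge0.$$

By (3), its initial value is

$$\sum_j\log\Big(1+\frac{(\lambda_j(H)-L)_+}{2L}\Big)\le N.$$

Since $M\succeq32LI$, we have $bb^\top\preceq16LI+E\preceq M/2+E$. Therefore $M+E\succeq M/2+bb^\top$, and the Sherman–Morrison formula gives $b^\top(M+E)^{-1}b\le2/3$. A dilation thus multiplies $\det M$ by $2$ and $\det(M+E)$ by at most $5/3$. It lowers $\Lambda$ by at least $\log(6/5)>1/6$.

So there are at most $6N$ dilations, and the final metric $\bar M$ satisfies

$$\det\big(\bar M/(32L)\big)\le2^{6N}.\tag{5}$$

**Cuts.** Consider a cut. Apply (2) at $y+(x^\star-z)/N=(1-\frac1N)x+\frac1Nx^\star$, and then use convexity and (4):

$$\varphi+\tfrac1N\langle g,x^\star-z\rangle\le(1-\tfrac1N)(\psi+\delta)+\tfrac1NF(x^\star)\le\psi+\delta-\tfrac{\Delta}{4N}.$$

The descent test failed and the cut test passed, so $\varphi\ge\psi-\frac{\Delta}{16N}+\frac q2-3\delta$. Combining the two inequalities gives the margin

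$$\langle g,z-x^\star\rangle\ge\frac{Nq}{2}+\frac\Delta8\ge\frac12\sqrt{N\Delta\,q}.\tag{6}$$

The first inequality also shows that $g\ne0$.

Suppose there are $J$ cuts, with normals $g_1,\dots,g_J$. By Grünbaum's inequality, the final set satisfies $\gamma(P)\le(1-1/e)^J$.

For a lower bound on $\gamma(P)$, let $C=\frac{N\Delta}{16}\bar M^{-1}$, so that $C\preceq\sigma^2I$. Define the symmetric set

$$B=\{\xi:\ |\langle g_t,\xi\rangle|\le2\|g_t\|_C\ \text{ for }t=1,\dots,J\}.$$

At every cut $M\preceq\bar M$, so the margin in (6) is at least $2\|g\|_C$. Hence $x^\star+B\subseteq P$, and

$$\gamma(P)\ \ge\ e^{-R^2/(2\sigma^2)}\gamma(B)\ \ge\ e^{-256N}\det(C/\sigma^2)^{1/2}\Pr_{\xi\sim\mathcal N(0,C)}(\xi\in B)\ \ge\ e^{-256N}\,2^{-3N}\,0.95^J.$$

The first step uses $B=-B$ and $\cosh\ge1$. The second compares the two Gaussian densities pointwise, using $C^{-1}\succeq\sigma^{-2}I$. The third uses (5) and Šidák's inequality.

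Since $0.95/(1-1/e)>1.5$, we obtain $J\le(256+3\log2)N/\log1.5\le640N$. The three counts add up to at most $682N<700N$, a contradiction. ∎

### 3.2 Federated Learning with Accelerated Cuts

We write the FL problem as

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=h_i(A_ix).\tag{7}$$

Client $i$ holds the matrix $A_i$ and the convex 1-Lipschitz function $h_i$. We assume that $f$ has a minimizer $x^\star$ with $\|x^\star\|\le R$, and we set

$$S=\frac1n\sum_iA_i^\top A_i.$$

This matrix is never formed or communicated. No similarity between clients is assumed.

Every convex $G$-Lipschitz loss has the form (7), with $A_i=GI$. An SVM has

$$f_i(x)=\frac1{m_i}\sum_{j=1}^{m_i}\max\{0,\,1-\langle a^i_j,x\rangle\},\qquad\|a_j^i\|\le G,\tag{8}$$

where labels and any intercept are absorbed into the vectors $a^i_j$. Here $A_i$ has rows $a_j^i/\sqrt{m_i}$ and $h_i(t)=\frac1{m_i}\sum_j\max\{0,1-\sqrt{m_i}\,t_j\}$. Consequently, $\operatorname{tr}S\le G^2$.

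For a convex 1-Lipschitz $h$, let $h^\Delta(t)=\min_u\{h(u)+\frac1{2\Delta}\|u-t\|^2\}$ be its Moreau envelope. It is convex, its gradient is $(1/\Delta)$-Lipschitz, and $h-\Delta/2\le h^\Delta\le h$.

Local training approximates the envelope at a point $t$ by dual averaging (Nesterov, 2009). It maintains an affine function $\ell_j$ with gradient $\alpha_j$, starting from $\ell_0=0$. For $j=1,\dots,T$, with $\theta_j=\frac2{j+1}$, it computes

$$u_j=t-\Delta\alpha_{j-1},\qquad g_j\in\partial h(u_j),\qquad\ell_j=(1-\theta_j)\ell_{j-1}+\theta_j\big(h(u_j)+\langle g_j,\cdot-u_j\rangle\big).\tag{9}$$

Let $\varphi_j=\ell_j(t)-\frac\Delta2\|\alpha_j\|^2$.

**Lemma 3.2.** *For every $t'$,*

$$0\le h^\Delta(t')-\varphi_T-\langle\alpha_T,t'-t\rangle\le\frac{\|t'-t\|^2}{\Delta}+\frac{16\Delta}{T}.$$

*Proof.* Since $\theta_1=1$, we have $\ell_T\le h$. Taking Moreau envelopes of both sides gives the left inequality.

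Expanding (9) gives

$$\varphi_j=(1-\theta_j)\varphi_{j-1}+\theta_j\Big(h(u_j)+\frac{\|u_j-t\|^2}{2\Delta}\Big)-\frac{\Delta\theta_j^2}2\|g_j-\alpha_{j-1}\|^2.$$

Both $g_j$ and $\alpha_{j-1}$ have norm at most one. So $e_j=h^\Delta(t)-\varphi_j$ satisfies $e_j\le(1-\theta_j)e_{j-1}+2\Delta\theta_j^2$. Multiplying by $j(j+1)$ and summing gives $e_T\le8\Delta/T$.

The middle expression of the lemma is a non-negative function of $t'$ with a $(1/\Delta)$-Lipschitz gradient, and it equals $e_T$ at $t$. Its gradient at $t$ therefore has norm at most $\sqrt{2e_T/\Delta}$. By smoothness and Young's inequality, its value at $t'$ is at most $2e_T+\|t'-t\|^2/\Delta$. ∎

One communication round now works as follows. The server broadcasts $y$. Client $i$ runs (9) on $h_i$ at $t=A_iy$ with $T=1024N$, and forms the pair $(\varphi_T,A_i^\top\alpha_T)$. The server receives the average of these pairs. By Lemma 3.2, this is a $(\frac{\Delta}{64N},\frac S\Delta)$-oracle for

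$$F(x)=\frac1n\sum_ih_i^\Delta(A_ix),\qquad f-\frac\Delta2\le F\le f.\tag{10}$$

For an SVM, $h_i^\Delta$ is the Huberized hinge loss. One pass over the local data gives its exact value and gradient, and can replace (9).

Let $G\ge\sqrt{\lambda_1(S)}$ and $0<\epsilon<GR$. **FedCut** starts at $x=0$ and runs Algorithm 1 for each $\Delta\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ below $GR$, in decreasing order. Each stage starts from the previous output and uses an $N$ with

$$\sum_j\log_+\frac{R^2\lambda_j(S)}{N^2\Delta^2}\le N.\tag{11}$$

**Corollary 3.3.** *FedCut returns a point with $f(x)-f(x^\star)\le\epsilon$. With suitable choices of $N$, it uses $K$ rounds and $\mathcal O(K)$ local steps per round, where:*

- *(a) $K=\mathcal O((GR/\epsilon)^{2/3})$ if $\operatorname{tr}S\le G^2$, and in particular for every SVM (8);*
- *(b) $K=\mathcal O_\nu((GR/\epsilon)^{1/(1+\nu)})$ if $\lambda_j(S)\le G^2j^{-2\nu}$ for all $j$, where $\nu\ge0$;*
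- *(c) $K=\mathcal O(k(\epsilon)\log^2(2GR/\epsilon))$ if $\lambda_j(S)\le s_j$ for all $j$ and $G^2=s_1$.*

*Proof.* Initially $f(0)-f(x^\star)\le\|x^\star\|_S\le GR\le2\Delta$. If a stage starts with error at most $2\Delta$, then (10) gives $F(x)-F(x^\star)\le5\Delta/2$. Condition (11) is (3) for $H=S/\Delta$. By Theorem 3.1 and (10), the stage ends with error at most $\Delta$. It uses $1400N+1$ rounds, so it remains to choose $N$.

(a) Since $\log_+u\le u$, the choice $N=\lceil(GR/\Delta)^{2/3}\rceil$ satisfies (11). The sum over stages is geometric.

(b) For $\nu=0$, take $N=\lceil GR/\Delta\rceil$. For $\nu>0$, put $u=GR/(N\Delta)$. The left side of (11) is at most $\int_0^\infty\log_+(u^2t^{-2\nu})\,dt=2\nu u^{1/\nu}$. So $N=\mathcal O_\nu((GR/\Delta)^{1/(1+\nu)})$ suffices, and the sum is again geometric.

(c) Take $N=k(\epsilon)\lceil2\log(GR/\epsilon)\rceil$ in every stage. The terms of (11) with $j\ge k(\epsilon)$ vanish, and each other term is at most $2\log(GR/\epsilon)$. ∎

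**Remark 3.4.** Part (b) with $\nu=0$ recovers the rates of FedMLS in the deterministic setting: $\mathcal O(\epsilon^{-1})$ rounds and $\mathcal O(\epsilon^{-2})$ local steps in total.

**Remark 3.5.** If $\nabla^2f\preceq2H$ everywhere, then exact values and gradients of $f$ satisfy (2). Stages with $N=\lceil(R^2\operatorname{tr}H/\Delta)^{1/3}\rceil$ give $\mathcal O((R^2\operatorname{tr}H/\epsilon)^{1/3})$ rounds. For logistic regression with bounded features this is $\mathcal O(\epsilon^{-1/3})$, below the $\mathcal O(\epsilon^{-1/2})$ that Palenzuela et al. anticipate for smooth losses.

## 4 Lower Bounds

### 4.1 Inner-Product Protocols

In an *inner-product protocol*, the functions $h_i$, the local Gram matrices $A_iA_i^\top$ and a random seed are public from the start. Round $k$ has three steps.

1. Coefficient vectors $\alpha_k^1,\dots,\alpha_k^n$ are chosen as arbitrary measurable functions of the public information.
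2. The server receives $v_k=\frac1n\sum_iA_i^\top\alpha_k^i$ and broadcasts it.
3. All margins $A_1v_k,\dots,A_nv_k$ become public.

The output is any linear combination of $v_1,\dots,v_K$.

The public information determines every inner product among the rows of a single $A_i$ and the vectors $v_k$. Client $i$ can therefore compute freely in their span. It can take any number of subgradient, minibatch or proximal steps, and it can project onto balls centered at the origin.

Started at zero, FedMLS, FedAvg and Scaffnew are inner-product protocols. So is Scaffold, if each of its two aggregated vectors counts as a round. FedCut is one too, because its center $z$ lies in the span of the cut normals, and $M^{-1}g$ lies in the span of the received gradients.

### 4.2 A Residual Bound for Wishart Matrices

A *square Wishart matrix of order $p$* is $W=\Gamma^\top\Gamma$, where $\Gamma\in\mathbb R^{p\times p}$ has independent standard Gaussian entries. We use three standard facts, in which $u$ is a fixed unit vector.

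- **(W1)** We can write $Wu=\chi u+\sqrt\chi\,\xi$, where $\chi\sim\chi^2_p$ and $\xi$ is standard Gaussian on $u^\perp$. The Schur complement of $u^\top Wu$ is square Wishart on $u^\perp$. These three objects are independent (Muirhead, 1982, §3.2).
- **(W2)** $1/(u^\top W^{-1}u)\sim\chi_1^2$ (Muirhead, 1982, §3.2).
- **(W3)** There is a universal $c_0>0$ such that, for $p\ge10$, each of the events $\lambda_{\min}(W)\ge c_0/p$ and $\lambda_1(W)\le9p$ has probability at least $0.99$ (Edelman, 1988; Davidson & Szarek, 2001).

Let $e$ be the first coordinate vector.

**Lemma 4.1.** *Let $q\ge1$, and let $W$ be square Wishart of order $p=2000q$. A randomized algorithm adaptively chooses $u_1,\dots,u_q$ and observes $Wu_1,\dots,Wu_q$. With probability at least $0.97$,*

$$\|e-W\alpha\|\ge c_1/\sqrt p\qquad\text{for all }\alpha\in\operatorname{span}(u_1,\dots,u_q),$$

*where $c_1>0$ is universal.*

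*Proof.* Fix the seed. We may assume that the queries are orthonormal, since replacing a redundant query by a new direction only enlarges the span. Let $V_t=\operatorname{span}(u_1,\dots,u_t)$. In block form with respect to $V_t\oplus V_t^\perp$, define

$$Z_t=W_{22}-W_{21}W_{11}^{-1}W_{12},\qquad\rho_t=e_{(2)}-W_{21}W_{11}^{-1}e_{(1)}.$$

Thus $\rho_t$ is the unique vector of $e+WV_t$ that is orthogonal to $V_t$. We have $Z_0=W$ and $\rho_0=e$.

Given the first $t$ answers, $Z_t$ is square Wishart of order $D=p-t$. This observation is due to Braverman et al. (2020), and it follows by induction. Indeed, for the next query $u=u_{t+1}$, the difference $Wu-Z_tu$ is determined by earlier answers. The new answer therefore reveals exactly $Z_tu=\chi u+\sqrt\chi\,\xi$. The matrix $Z_{t+1}$ is the Schur complement of $\chi$ in $Z_t$, so (W1) applies.

**The vector $\rho_t$ stays long.** Write $\rho_t=\|\rho_t\|(au+bu')$, where $u'\in V_{t+1}^\perp$ is a unit vector and $a^2+b^2=1$. Since $Z_tu\in WV_{t+1}\cap V_t^\perp$,

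$$\rho_{t+1}=\rho_t-\frac{\langle\rho_t,u\rangle}{\chi}Z_tu=\|\rho_t\|\Big(bu'-\frac{a\,\xi}{\sqrt\chi}\Big).$$

Hence $\|\rho_{t+1}\|^2=\|\rho_t\|^2(1+\eta)$, where

$$\eta=a^2\Big(\frac{\|\xi\|^2}\chi-1\Big)-\frac{2ab\langle u',\xi\rangle}{\sqrt\chi}.$$

Given the first $t$ answers, $\chi\sim\chi_D^2$ and $\|\xi\|^2\sim\chi^2_{D-1}$ are independent. Therefore

$$\mathbb E\eta=\frac{a^2}{D-2},\qquad\mathbb E\eta^2=\frac{a^4(4D-1)}{(D-2)(D-4)}+\frac{4a^2b^2}{D-2}.$$

As $D\ge1999q$, we get $\mathbb E(1+\eta)\ge1$ and $\mathbb E(1+\eta)^2\le1+8/D$. Iterating gives $\mathbb E\|\rho_q\|^2\ge1$ and $\mathbb E\|\rho_q\|^4\le e^{8/1999}\le1.005$. Thus $\mathbb E(\|\rho_q\|^2-1)^2\le0.005$. By Markov's inequality, $\|\rho_q\|^2\ge1/4$ with probability at least $0.99$.

**Every residual is large.** For each $r\in e+WV_q$, block inversion gives

$$r^\top W^{-1}r=r_{(1)}^\top W_{11}^{-1}r_{(1)}+\rho_q^\top Z_q^{-1}\rho_q\ \ge\ \rho_q^\top Z_q^{-1}\rho_q.$$

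The answers determine $\rho_q$. By (W2), the right side is at least $\|\rho_q\|^2/7$ with probability at least $0.99$. Together with (W3), we obtain, with probability at least $0.97$ and for all such $r$,

$$\|r\|^2\ge\lambda_{\min}(W)\,r^\top W^{-1}r\ge\frac{c_0}{28p}.\qquad∎$$

### 4.3 Hard Federated Instances

**Theorem 4.2.** *There is a universal $c>0$ with the following property. Let $n\ge2$. Suppose that an inner-product protocol with $K\ge1$ rounds returns an $\epsilon$-suboptimal point, with probability at least $1/2$, on every instance of a given class that has a minimizer of norm at most $R$.*

- *(a) If the class consists of all SVMs (8), with $GR\ge5$ and $\epsilon\le1/6$, then $K\ge c\,(GR/\epsilon)^{2/3}$.*
- *(b) If the class consists of all problems (7) with $\lambda_j(S)\le s_j$ for every $j$, then $K\ge c\,k(\epsilon)$.*

*The hard instances have dimension $\mathcal O(K)$.*

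*Proof.* **Two subspaces.** Let $p=4000K$ and let $W$ be square Wishart of order $p$. By (W2) and (W3), the event

$$\mathcal E=\{\lambda_1(W)\le9p,\ \ e^\top W^{-1}e\le10^4\}$$

has probability at least $0.98$. On $\mathcal E$, put $\bar W=W/(9p)$, $\beta=R/(300\sqrt p)$, and

$$U_\pm=\big[(I-\bar W)^{1/2},\ \pm\bar W^{1/2}\big]\in\mathbb R^{p\times2p}.$$

Then

$$U_\pm U_\pm^\top=I,\qquad U_+U_-^\top=I-2\bar W.\tag{12}$$

The point $x^\circ=(0,\beta\bar W^{-1/2}e)$ satisfies $U_\pm x^\circ=\pm\beta e$ and $\|x^\circ\|\le R$. Define the residual

$$\operatorname{Res}(x)=\|U_+x-\beta e\|+\|U_-x+\beta e\|.$$

Give each client a sign, so that each sign is held by at least $n/3$ clients.

In both constructions below, the rows held by a client of sign $\pm$ are fixed linear combinations of the rows of $U_\pm$. In part (a) they also have one extra, fixed coordinate. The functions $h_i$ are fixed as well. By (12), the initial public information does not depend on $W$.

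Apart from the extra coordinate, each aggregate has the form $v_k=U_+^\top\alpha_++U_-^\top\alpha_-$ with known $\alpha_\pm$. By (12), its margins can be computed from $W\alpha_+$ and $W\alpha_-$. The protocol is thus simulated by $q=2K$ products with $W$. We extend its rules arbitrarily to answers that can occur only outside $\mathcal E$, so that Lemma 4.1 applies.

With probability at least $0.49$, the event $\mathcal E$ holds and the protocol succeeds. Hence there is an outcome on which the conclusion of Lemma 4.1 also holds. Fix such an outcome.

Let $x\in\mathbb R^{2p}$ be any scalar multiple of the output, without the extra coordinate. Then $x=U_+^\top\alpha_++U_-^\top\alpha_-$ with $\alpha_\pm$ in the span of the queries. Since $(U_+-U_-)x=2\bar W(\alpha_+-\alpha_-)$,

$$\operatorname{Res}(x)\ge\|2\bar W(\alpha_+-\alpha_-)-2\beta e\|\ge\frac{2\beta c_1}{\sqrt p}=\frac{c_1R}{150\,p}.\tag{13}$$

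**Part (b).** A client of sign $\pm$ gets $A_i=\sqrt{s_{2p}}\,U_\pm$ and $h_i(t)=\|t\mp\sqrt{s_{2p}}\,\beta e\|$. Then $S\preceq s_{2p}I$ on $\mathbb R^{2p}$, and $x^\circ$ is a minimizer with value zero. So the instance belongs to the class.

By (13), $\epsilon\ge c_1R\sqrt{s_{2p}}/(450p)$. The integer $k=\lceil\max\{2,450/c_1\}\,p\rceil$ therefore satisfies $R\sqrt{s_k}\le k\epsilon$. Hence $k(\epsilon)\le k=\mathcal O(K)$.

**Part (a).** The variable is $(x,x_0)\in\mathbb R^{2p}\times\mathbb R$. For $\omega\in\{-1,1\}^p$, let

$$a_0=\Big(0,\frac2R\Big),\qquad c_\omega^\pm=\frac G{2\sqrt p}\Big(U_\pm^\top\omega,\ \mp\frac{\beta\,\omega_1}R\Big).$$

For every $\omega$, a client of sign $\pm$ holds the three examples

$$a_0+c_\omega^\pm,\qquad a_0-c_\omega^\pm,\qquad-a_0.$$

They have norm at most $G$, because $\|a_0\|\le0.4G$ and $\|c_\omega^\pm\|\le0.6G$. Put

$$u=1-\frac{2x_0}R,\qquad r_\omega^\pm=\langle c_\omega^\pm,(x,x_0)\rangle=\frac G{2\sqrt p}\Big\langle\omega,\ U_\pm x\mp\frac{x_0}R\beta e\Big\rangle.$$

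With $r=r^\pm_\omega$, the hinge losses of the three examples add up to

$$(u-r)_++(u+r)_++(2-u)_+\ \ge\ 2+\max\{u,|r|\}.\tag{14}$$

At $(x^\circ/2,R/2)$ we have $u=r=0$, and every triple has loss exactly $2$. This point is therefore a minimizer, its norm is at most $R$, and $\min f=2/3$.

Now let $(x,x_0)$ be the output. By (14), $u\le3\epsilon\le1/2$, so $x_0\ge R/4$. For uniform $\omega$ and any $w$, we have $\mathbb E\langle\omega,w\rangle^2=\|w\|^2$ and $\mathbb E\langle\omega,w\rangle^4\le3\|w\|^4$. Hölder's inequality then gives $\mathbb E|\langle\omega,w\rangle|\ge\|w\|/\sqrt3$. Averaging (14) over triples and clients, and applying (13), we obtain

$$3\epsilon\ \ge\ \frac13\cdot\frac G{2\sqrt{3p}}\cdot\frac{x_0}R\cdot\operatorname{Res}\Big(\frac{R\,x}{x_0}\Big)\ \ge\ \frac{c_1\,GR}{3600\sqrt3\ p^{3/2}}.$$

Since $p=4000K$, this proves (a). ∎

**Corollary 4.3.** *For inner-product protocols with $n\ge2$ clients, $GR\ge5$ and $\epsilon\le1/6$, the round complexity of federated SVMs is $\Theta((GR/\epsilon)^{2/3})$. Under the bounds $\lambda_j(S)\le G^2j^{-2\nu}$ it is $\Theta_\nu((GR/\epsilon)^{1/(1+\nu)})$. Under general bounds $s_j$ it is $k(\epsilon)$, up to the logarithmic factor in Corollary 3.3(c).*

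**Remark 4.4.** Part (a) uses only four moments of $\omega$. A 4-wise independent family of sign vectors (Alon et al., 1986) therefore reduces the hard instance to $\mathcal O(K^2)$ examples per client.

## 5 Conclusions and Future Directions

On SVMs, the $\mathcal O(\epsilon^{-1})$ guarantee of FedMLS can be lowered to $\mathcal O(\epsilon^{-2/3})$, and no inner-product protocol can lower it further. One pass over the local data per round attains this rate, so additional local steps save at most a constant factor in the worst case. For general Lipschitz losses, the spectrum of $S$ decides how much improvement is possible.

The results have limits. FedCut uses exact local values and subgradients, whereas FedMLS also handles stochastic subgradients. Its constants are large, and its server computes an exact Gaussian centroid in dimension $\mathcal O(K)$, so we make no claim about practical speed. The lower bound does not cover coordinate-dependent encodings of the data. If the server reads $m$ vectors per round, our proof gives the stated bound divided by $m$. Finding the exact dependence on $m$, and a stochastic version of FedCut, are natural next steps.
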